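\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{\textbf{Three Points on a Line: \\ A Short Proof of the Entropy Projection Principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection onto a set of high-entropy distributions has been proposed as a remedy for the limited diversity of generative models. The entropy projection principle of Farnia, Jalali, and Ospanov supports this remedy: if the set contains the data distribution, then projecting a model onto it cannot increase the model's Hilbertian distance or Bregman divergence from the data. In this note, we prove both parts by one argument, which compares the values of an affine function at three points of a segment and then lets the middle point approach an endpoint. No first-order optimality condition or three-point identity is used. The argument streamlines ideas of Bregman and Tops{\o}e. It yields the full Pythagorean inequality, and it covers the KL divergence on any measurable space without assumptions on supports.
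\end{abstract}

\section{Introduction}

A generative model should reproduce the variety of its data as well as the appearance of individual samples. Using the Vendi score \citep{friedman2023} and the R\'enyi Kernel Entropy score \citep{jalali2023}, \citet{farnia2026} found that standard models fall short in this respect. They proposed moving the model distribution $Q_\theta$ to the nearest distribution $Q^\star$ whose entropy reaches a prescribed level. Their Theorem~1, the \emph{entropy projection principle}, states that $Q^\star$ is at least as close as $Q_\theta$ to every distribution $P$ that reaches this level.

The principle is an instance of the classical Pythagorean inequality for projections onto convex sets. Its usual proof works at the point $Q^\star$. One differentiates the objective to turn minimality into a variational inequality, and then expands an identity whose cross term is controlled by that inequality. \citet{farnia2026} do this once for Hilbertian distances and once for Bregman divergences. For the KL divergence, this route needs a further argument when $Q^\star$ has zeros, since the entropy has no gradient there.

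In this note, we work instead at a point $Q_t$ strictly between $Q^\star$ and $P$. For each discrepancy $D$ under consideration, the difference $D(\cdot,Q_\theta)-D(\cdot,Q_t)$ is affine along the segment. Minimality shows at once that this difference does not decrease from $Q^\star$ to $Q_t$. Hence it does not decrease from $Q_t$ to $P$. It is nonnegative at $Q_t$, so it is nonnegative at $P$, which says that $D(P,Q_t)\le D(P,Q_\theta)$. Letting $Q_t$ tend to $Q^\star$ proves the principle.

\section{Related Works}

\paragraph{Entropy projections for generative models.}
\citet{farnia2026} use the projection principle to motivate diversity regularization, guidance, and reweighting. \citet{wu2026} formulate a version for conditional generators, in which the Pythagorean remainder term is retained.

\paragraph{Bregman projections.}
The Pythagorean inequality for Bregman divergences goes back to \citet{bregman1967}; see also \citet[Section~2.4]{censor1997}. We take from Bregman the idea of viewing a difference of two divergences as a function of their common first argument. He applies it to $D(\cdot,Q_\theta)-D(\cdot,Q^\star)$ and differentiates at $Q^\star$. The short proof in current use combines first-order optimality with the three-point identity, as in \citet[Lemma~8]{sisalem2026}.

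\paragraph{Information projections and scoring rules.}
\citet[Theorem~2.2]{csiszar1975} proves the inequality for the KL divergence on general spaces by differentiating along mixtures. The work closest to ours is that of \citet{topsoe1979}, who uses a compensation identity for mixtures together with lower semicontinuity. The idea of placing a mixture in the second argument and passing to the limit afterwards comes from there. \citet{grunwald2004} extend Tops{\o}e's theory to general losses, and \citet{predd2009} use Bregman projections to obtain domination results for proper scoring rules.

\section{Preliminaries}

\subsection{Entropy Superlevel Sets}
Throughout, $\mathcal{P}$ is a convex family of probability distributions on a measurable space, and $H:\mathcal{P}\to\mathbb{R}$ is concave. For $\rho\in\mathbb{R}$, we write
\[
\mathcal{C}_\rho:=\{Q\in\mathcal{P}:\ H(Q)\ge\rho\}.
\]
This set is convex, because the entropy of a mixture is at least the corresponding average of entropies.

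\subsection{Hilbertian Distances}
A Hilbertian distance has the form $\dist(R,S)=\|\mu(R)-\mu(S)\|$, where $\mu$ is an affine map from $\mathcal{P}$ into a real Hilbert space. The kernel mean embedding gives the maximum mean discrepancy (MMD) \citep{gretton2012}. The kernel distance (KD) is the squared MMD, so the two have the same minimizers and order pairs of distributions in the same way.

\subsection{Bregman and KL Divergences}
Let $\Phi$ be a differentiable convex function on a convex set containing $\mathcal{C}_\rho$ and the model distribution $Q_\theta$. Its Bregman divergence is
\[
D_\Phi(R,S):=\Phi(R)-\Phi(S)-\langle\nabla\Phi(S),R-S\rangle .
\]
Here we only require that $\nabla\Phi(S)$ be a linear functional giving the derivatives of $\Phi$ at $S$ along segments of the domain, one-sided at endpoints.

For distributions $R,S$ with densities $f,g$ relative to a common measure $\nu$, the KL divergence is $\KL(R,S):=\int f\log(f/g)\,d\nu$. We use the conventions $0\log(0/y)=0$ for $y\ge0$ and $x\log(x/0)=\infty$ for $x>0$. In the relative interior of a finite simplex, it is the Bregman divergence of the negative Shannon entropy. We allow it in full generality.

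Each of $\dist^2$, $D_\Phi$, and $\KL$ is nonnegative and vanishes when its two arguments agree.

\section{Entropy Projection through an Intermediate Point}

\textbf{Projection principle.}
Parts (i) and (ii) below are Theorem~1 of \citet{farnia2026}. We obtain both from the Pythagorean inequality, which takes no additional effort.

\begin{theorem}[Entropy projection principle]\label{thm:main}
Let $D$ be one of $\dist^2$, $D_\Phi$, and $\KL$. Suppose that $Q_\theta\in\mathcal{P}$ and that $Q^\star$ minimizes $D(\cdot,Q_\theta)$ over $\mathcal{C}_\rho$. Then every $P\in\mathcal{C}_\rho$ satisfies
\begin{equation}\label{eq:pyth}
D(P,Q^\star)+D(Q^\star,Q_\theta)\ \le\ D(P,Q_\theta).
\end{equation}
In particular, the following statements hold.

\emph{(i) Hilbertian distances.} A metric projection $Q^\star$ satisfies $\dist(P,Q^\star)\le\dist(P,Q_\theta)$.

\emph{(ii) Bregman divergences.} For $D=D_\Phi$ or $D=\KL$, an I-projection $Q^\star$ satisfies $D(P,Q^\star)\le D(P,Q_\theta)$.
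\end{theorem}

\begin{proof}
Appendix~\ref{app:proof} contains the complete argument.
\end{proof}

The proof has a simple picture in the Hilbertian case. Take a point $Q_t$ between $Q^\star$ and $P$, and draw the ball centered at $Q_\theta$ whose boundary passes through $Q_t$. By minimality, $Q^\star$ lies in this ball. Hence $P$ lies on or beyond the tangent hyperplane at $Q_t$, where every point is at least as close to $Q_t$ as to the center. For a general $D$, the level set of $D(\cdot,Q_\theta)-D(\cdot,Q_t)$ through $Q_t$ replaces this hyperplane.

\begin{remark}
As in the original statement, the minimizer $Q^\star$ is given. The proof needs no closedness, coercivity, or strict convexity. The only property of $\mathcal{C}_\rho$ it uses is that the segment from $Q^\star$ to $P$ is feasible. It therefore applies unchanged to the convex sets of joint laws in Theorem~1 of \citet{wu2026}.
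\end{remark}

\subsection{Comparison with earlier proofs}

\paragraph{Proofs that differentiate at the projection.}
These proofs establish an optimality condition at $Q^\star$ and then express the derivative in that condition through three divergences. We replace both steps by the comparison $D(Q^\star,Q_\theta)\le D(Q_t,Q_\theta)$, which is the definition of a minimizer. The analytic step that remains is the lower semicontinuity of $D(P,Q_t)$ at $t=0$, which involves neither $Q_\theta$ nor minimality.

Working at $Q_t$ also avoids the difficulty with zeros. The quantity $\KL(P,Q_t)$ is at most $\log(1/t)$ whatever the supports are, whereas the finiteness of $\KL(P,Q^\star)$ is part of what must be proved. No derivative is taken under an integral sign.

\paragraph{The compensation identity.}
Tops{\o}e's method starts from an identity among five weighted divergences. One discards a term, applies minimality, cancels, and divides by the mixing weight before taking the limit. In the notation of Appendix~\ref{app:proof}, that identity is the expanded form of $a(t)=(1-t)a(0)+ta(1)$. Our proof is thus a streamlining of his: it needs only that $a$ is monotone, so the weighted identity and the algebra that follows it drop out.

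\section{Conclusion}
We derived the Hilbertian, Bregman, and KL cases of the entropy projection principle from one chain of three inequalities and one limit. The inequality itself is classical, and the earlier proofs are already short. For a smooth $\Phi$, a reader who takes first-order optimality and the three-point identity as known will not save space. The simplification is that neither tool is needed, and that the same chain handles the distributions at which the gradient does not exist.

\begin{thebibliography}{12}

\bibitem[Bregman(1967)]{bregman1967}
L.~M. Bregman.
The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming.
\emph{USSR Computational Mathematics and Mathematical Physics}, 7(3):200--217, 1967.

\bibitem[Censor and Zenios(1997)]{censor1997}
Y.~Censor and S.~A. Zenios.
\emph{Parallel Optimization: Theory, Algorithms, and Applications}.
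Oxford University Press, 1997.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Farnia et~al.(2026)]{farnia2026}
F.~Farnia, M.~Jalali, and A.~Ospanov.
Exposing diversity bias in deep generative models: Statistical origins and correction of diversity error.
arXiv:2602.14682, 2026.

\bibitem[Friedman and Dieng(2023)]{friedman2023}
D.~Friedman and A.~B. Dieng.
The Vendi score: A diversity evaluation metric for machine learning.
\emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Gretton et~al.(2012)]{gretton2012}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Gr\"unwald and Dawid(2004)]{grunwald2004}
P.~D. Gr\"unwald and A.~P. Dawid.
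Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory.
\emph{Annals of Statistics}, 32(4):1367--1433, 2004.

\bibitem[Jalali et~al.(2023)]{jalali2023}
M.~Jalali, C.~T. Li, and F.~Farnia.
An information-theoretic evaluation of generative models in learning multi-modal distributions.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Predd et~al.(2009)]{predd2009}
J.~B. Predd, R.~Seiringer, E.~H. Lieb, D.~N. Osherson, H.~V. Poor, and S.~R. Kulkarni.
Probabilistic coherence and proper scoring rules.
\emph{IEEE Transactions on Information Theory}, 55:4786--4792, 2009.

\bibitem[Si~Salem(2026)]{sisalem2026}
T.~Si~Salem.
Bandits in flux: Adversarial constraints in dynamic environments.
arXiv:2601.19867, 2026.

\bibitem[Tops{\o}e(1979)]{topsoe1979}
F.~Tops{\o}e.
Information-theoretical optimization techniques.
\emph{Kybernetika}, 15(1):8--27, 1979.

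\bibitem[Wu and Farnia(2026)]{wu2026}
Y.~Wu and F.~Farnia.
Do large language models capture the diversity in their training data?
arXiv:2609.02275, 2026.

\end{thebibliography}

\begin{appendices}
\section{Proofs}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $D(P,Q_\theta)<\infty$. For $s\in[0,1]$, put $Q_s:=(1-s)Q^\star+sP\in\mathcal{C}_\rho$. Fix $t\in(0,1)$ and define
\[
a(s):=D(Q_s,Q_\theta)-D(Q_s,Q_t).
\]
We use two facts, which are checked below: $a$ is affine, and $D(P,Q^\star)\le\liminf_{t\downarrow0}D(P,Q_t)$. We have
\[
\boxed{\ a(0)\ \le\ D(Q^\star,Q_\theta)\ \le\ D(Q_t,Q_\theta)\ =\ a(t)\ \le\ a(1).\ }
\]
The first inequality holds because $D\ge0$, and the second because $Q^\star$ is a minimizer. The third holds because an affine function with $a(0)\le a(t)$ is nondecreasing. Comparing the second and last terms gives
\[
D(P,Q_t)+D(Q^\star,Q_\theta)\ \le\ D(P,Q_\theta).
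\]
Letting $t\downarrow0$ proves \eqref{eq:pyth}. Parts (i) and (ii) follow since $D(Q^\star,Q_\theta)\ge0$. We now check the two facts for each choice of $D$.

\subsubsection*{(i) Hilbertian distances}
The terms $\|\mu(Q_s)\|^2$ cancel in $a(s)$, and what remains is affine in $s$. Also, $\dist(P,Q_t)=(1-t)\,\dist(P,Q^\star)$, which tends to $\dist(P,Q^\star)$.

\subsubsection*{(ii) Bregman divergences}
The terms $\Phi(Q_s)$ cancel in $a(s)$, and what remains is affine in $s$. With $\psi(s):=\Phi(Q_s)$, we have
\[
D_\Phi(P,Q_t)=\psi(1)-\psi(t)-(1-t)\psi'(t).
\]
This is continuous at $t=0$, since convexity gives $\psi'(0)\le\psi'(t)\le\bigl(\psi(2t)-\psi(t)\bigr)/t$ for $0<t\le\frac12$, and the last expression tends to $2\psi'(0)-\psi'(0)=\psi'(0)$.

\paragraph{KL divergence with arbitrary supports.}
By minimality, $\KL(Q^\star,Q_\theta)\le\KL(P,Q_\theta)<\infty$. Hence $Q_s$ has a density $q_s=(1-s)q_0+sq_1$ relative to $Q_\theta$. The divergence $\KL(Q_s,Q_\theta)$ is finite by convexity of $x\log x$, and $\KL(Q_s,Q_t)$ is finite because $t(1-t)q_s\le q_t$. Subtracting the two integrals gives
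\[
a(s)=\int_{\{q_t>0\}}q_s\log q_t\,dQ_\theta ,
\]
which is affine in $s$. Finally, $\KL(P,Q_t)$ is the $Q_\theta$-integral of the nonnegative function $q_1\log(q_1/q_t)-q_1+q_t$. As $t\downarrow0$, this function converges pointwise in $[0,\infty]$ to its value at $t=0$. Fatou's lemma therefore gives $\KL(P,Q^\star)\le\liminf_{t\downarrow0}\KL(P,Q_t)$. \qed

\end{appendices}
\end{document}
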